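# Parametric Complexity of Mixtures on Hyperbolic Data Spaces: A Sharp Lower Bound and a Parity Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized maximum likelihood (NML) coding has recently been extended to Riemannian data spaces. For the Gaussian distribution on $D$-dimensional hyperbolic space, the known formula for the log parametric complexity (PC) has the Euclidean leading term, $\frac12\ln n$ per parameter. We determine how far this behaviour persists in models with many centres, and how far the PC can be lowered by replacing the Gaussian with another density determined by distance. For mixtures with centres in a fixed ball, we prove a lower bound of order $(\ln n)^{D+1}/\ln\ln n$, with an explicit constant, that holds for every such density. We construct a density that attains the constant. The Gaussian never attains it, and its loss depends on the parity of $D$. In odd dimensions its log PC is asymptotically twice the minimum. In even dimensions its log PC is of order $(\ln n)^{D+1}$, which exceeds the minimum by an unbounded factor. We also find the order of the log PC of Gaussian mixtures for every number of components.

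## I. Introduction

Hierarchical data are often embedded in hyperbolic space [4], and the embedded points are then summarized by models built from the geodesic distance. Choosing among such models by the minimum description length principle requires their NML code-length. This is the negative maximized log-likelihood plus the logarithm of the parametric complexity (PC), and the latter term is the minimax regret of the model [2].

Fukuzawa, Suzuki and Yamanishi [1] formulated this code-length on Riemannian manifolds, under the name Rm-NML. They evaluated it for *distance-determined* families, whose densities depend on a data point only through its distance from a centre. For the hyperbolic Gaussian distribution (H-GD) with unknown scale and with centre in a ball of volume $V(R)$, their formula has the form

$$\ln\mathcal C_n=\frac{D+1}{2}\ln\frac{n}{2\pi}+\ln V(R)+O(1).\tag{1}$$

The leading term counts parameters, as in Rissanen's Euclidean formula [3]. Under the regularity conditions of [1], the curvature and the shape of the density affect only the bounded terms.

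Formula (1) concerns one centre. Clustering calls for mixtures whose number of centres may grow with the sample, and this raises two questions.

1. Up to how many centres does the parameter count give the right order of the log PC?
2. Beyond that point, how far can the log PC be lowered by choosing another distance-determined family?

This study answers both questions for every $D\ge2$. Put

$$L=\tfrac12\ln n,\qquad a=\ln\coth\frac R2,\qquad \mathcal E_n=\frac{L^{D+1}}{(D+1)!\,a^{D-1}\ln L}.\tag{2}$$

The following table describes the class of all mixtures with centres in a ball of radius $R$. The first row is standard and is included for comparison.

| Data space and density | Log PC |
|---|---|
| $\mathbb R^D$, Gaussian | $O(L^{D+1}/(\ln L)^D)$ |
| $\mathcal H^D$, any distance-determined density | at least $(1-o(1))\mathcal E_n$ |
| $\mathcal H^D$, the density of Example 1 | $(1+o(1))\mathcal E_n$ |
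| $\mathcal H^D$, Gaussian, $D$ odd | $(2+o(1))\mathcal E_n$ |
| $\mathcal H^D$, Gaussian, $D$ even | $\Theta(L^{D+1})$ |

For H-GD mixtures with $k$ components, the parameter count gives the right order exactly when $k=O(L^D/\ln L)$ in odd dimensions, and exactly when $k=O(L^D)$ in even dimensions.

### A. Related research

Mixtures of Riemannian Gaussians were developed by Said et al. [5]. Chen et al. [6] give entropy upper bounds for finite mixtures on homogeneous spaces. We know of no earlier determination of the regret of nonparametric mixtures on hyperbolic space.

In Euclidean space, moment matching bounds the entropy of Gaussian mixtures [7]. Jia, Polyanskiy and Wu [8] characterized their sequential risk by metric entropy, and sharp estimation rates appear in [9], [10]. Moment matching rests on the factor $e^{\langle x,\theta\rangle/\sigma^2}$ of the Euclidean density. The H-GD has no such factor, and our lower bounds show that the Euclidean orders do not carry over.

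We use the spherical transform instead. It was applied to deconvolution on the hyperbolic plane in [11]. Da Costa et al. [12] computed the transform of the Gaussian for $D=3$ and studied it numerically for $D=2$. The role of parity comes from the Abel transform, whose inverse is a differential operator only in odd dimensions. The same fact underlies Huygens' principle [17].

Several general ideas below are classical. Counting the coordinates of a class of analytic functions goes back to Kolmogorov and Tikhomirov [13]. Widom [14] related the eigenvalues of a truncated convolution operator to the decay of its Fourier transform. Lemma 1 follows Rissanen's method of bounding redundancy through an estimator [15], and Lemma 2 is a covering argument in the spirit of [16].

### B. Organization

Section II fixes the setting and recalls the harmonic analysis we need. Section III gives the general lower bound and the density that attains it. Section IV treats the H-GD, and Section V concludes. The proofs are in the appendices.

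## II. Preliminary

### A. Distance-determined mixtures and their PC

Let $\mathcal H^D$, $D\ge2$, be hyperbolic space of curvature $-1$, with distance $d$ and origin $o$. A point $x$ has polar coordinates $(r_x,\omega_x)$. We write $B_R$ for the closed ball of radius $R>0$ about $o$. Logarithms are natural.

**Definition 1 (Distance-determined mixtures).** A *profile* is a Borel function $f\ge0$ on $[0,\infty)$ with $\int f(r_x)\,d\mathrm{vol}(x)=1$. Put $p_\theta(x)=f(d(x,\theta))$. The class $\mathcal P_\infty$ consists of the densities $\int p_\theta\,d\Pi(\theta)$, where $\Pi$ is a probability measure on $B_R$. The subclass $\mathcal P_k$ consists of those for which $\Pi$ is supported on at most $k$ points.

The H-GD has the profile $f(r)=e^{-r^2/2\sigma^2}/\xi(\sigma)$, where $\xi(\sigma)$ is the normalizing constant.

Write $p(x^n)=\prod_ip(x_i)$. The PC and the minimax expected redundancy of a class $\mathcal P$ are

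$$\mathcal C_n(\mathcal P)=\int\sup_{p\in\mathcal P}p(x^n)\,d\mathrm{vol}(x^n),\qquad \mathcal R_n(\mathcal P)=\inf_q\sup_{p\in\mathcal P}\mathrm{KL}(p^{\otimes n}\|q).\tag{3}$$

In [1] the PC is made finite by keeping only those data sequences whose estimated parameters lie in a compact set. Here we restrict the centres and keep all data sequences.

Taking $q$ to be the Rm-NML density shows that $\mathcal R_n\le\ln\mathcal C_n$. We prove all lower bounds for $\mathcal R_n$ and all upper bounds for $\ln\mathcal C_n$, so every theorem holds for both. In asymptotic statements $n\to\infty$ with $D$, $R$ and $f$ fixed.

### B. Harmonic analysis on hyperbolic space

Let $\rho=(D-1)/2$, and let $(c)_j$ denote the rising factorial. For each $\ell\ge0$, let $Y$ run through a real basis of the spherical harmonics of degree $\ell$, orthonormal for the uniform probability measure on $S^{D-1}$. This basis has $\nu_\ell\sim2\ell^{D-2}/(D-2)!$ elements, and $|Y|\le\sqrt{\nu_\ell}$. Define

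$$\Phi_\ell(z,w)=\sum_{j\ge0}\frac{P_j(z)(-w)^j}{(\ell+D/2)_j\,j!},\qquad P_j(z)=\prod_{t=0}^{j-1}\bigl(z+(t+\tfrac12)^2\bigr).\tag{4}$$

Thus $\Phi_\ell(\lambda^2,w)={}_2F_1(\frac12+i\lambda,\frac12-i\lambda;\ell+\frac D2;-w)$, which continues to $w\in\mathcal D:=\mathbb C\setminus(-\infty,-1]$. Put

$$\psi_{\lambda,\ell}(r)=\tanh^\ell\tfrac r2\;\cosh^{2-D}\tfrac r2\;\Phi_\ell\bigl(\lambda^2,\sinh^2\tfrac r2\bigr).\tag{5}$$

The spherical function is $\varphi_\lambda=\psi_{\lambda,0}$. The spherical transform of a radial function $f$ is $\hat f(\lambda)=\int f(r_x)\varphi_\lambda(r_x)\,d\mathrm{vol}(x)$.

We use five standard facts [17, Ch. III], [18].

**(H1) Mean value property.** For $\lambda\in\mathbb C$, whenever the integrals converge absolutely,

$$\int\psi_{\lambda,\ell}(r_x)Y(\omega_x)f(d(x,\theta))\,d\mathrm{vol}(x)=\hat f(\lambda)\,\psi_{\lambda,\ell}(r_\theta)Y(\omega_\theta).$$

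**(H2) Addition theorem.** With $\gamma_\ell(\lambda)=(\rho+i\lambda)_\ell(\rho-i\lambda)_\ell/(D/2)_\ell^2$,

$$\varphi_\lambda(d(x,\theta))=\sum_{\ell,Y}\gamma_\ell(\lambda)\psi_{\lambda,\ell}(r_x)\psi_{\lambda,\ell}(r_\theta)Y(\omega_x)Y(\omega_\theta),\tag{6}$$

$$\gamma_\ell(\lambda)\psi_{\lambda,\ell}(r)=\frac{(-\sinh r)^\ell}{(D/2)_\ell}\Bigl(\frac{d}{d\cosh r}\Bigr)^{\ell}\varphi_\lambda(r).\tag{7}$$

**(H3) Mehler's integral.** If $V\in[0,1]$ has density proportional to $(1-v^2)^{\ell+(D-3)/2}$, then

$$\Phi_\ell(\lambda^2,w)=\mathbb E\,\frac{\cos\bigl(2\lambda\operatorname{arsinh}(V\sqrt w)\bigr)}{\sqrt{1+V^2w}}\qquad(w\in\mathcal D).\tag{8}$$

**(H4) Abel transform.** Let $f(r)=F(\cosh r)$ be continuous and $O(e^{-Dr})$, and put $c_D=(2\pi)^\rho/\Gamma(\rho)$. For real $\lambda$,

$$\hat f(\lambda)=\int_{\mathbb R}g(s)e^{i\lambda s}ds,\qquad g(s)=G(\cosh s),\qquad G(\zeta)=c_D\int_0^\infty F(\zeta+u)u^{\rho-1}du.\tag{9}$$

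**(H5) Inversion.** Write $\check h(r)=\int_0^\infty h(\lambda)\varphi_\lambda(r)\,d\mu(\lambda)$, where $\mu$ is the Plancherel measure, whose density grows polynomially. If $f$ is smooth and even, and $f$ and its derivatives are $O(e^{-Dr})$, then $f=(\hat f)^\vee$.

Conversely, let $b>0$, and let $h$ be even, holomorphic and rapidly decreasing on $|\operatorname{Im}\lambda|\le b+1$. Then $\check h$ is smooth, has transform $h$, and satisfies

$$|\check h(r)|\le Ce^{-(\rho+b)r}\sup_{|\operatorname{Im}\lambda|\le b+1}(1+|\lambda|)^C|h(\lambda)|,\qquad C=C(D,b).\tag{10}$$

This is the Schwartz isomorphism theorem [19] combined with Cauchy's estimates.

For $w=\sinh^2(r/2)$ we have $0\le2\operatorname{arsinh}(V\sqrt w)\le r$. Hence (8) gives

$$|\psi_{\lambda,\ell}(r)|\le e^{r|\operatorname{Im}\lambda|},\qquad 0<\psi_{i\tau,\ell}\le1\ \ (0\le\tau\le\tfrac12),\qquad \hat f(i\tau)\ge\hat f(0)>0\ \ (\tau\ge0),\tag{11}$$

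where the last statement holds for every profile. Expanding the cosine in (8) also gives

$$\psi_{\lambda,\ell}(r)=\sum_{m\ge0}u_{\ell,m}(r)\lambda^{2m},\qquad|u_{\ell,m}(r)|\le e^{-a\ell}\frac{R^{2m}}{(2m)!}\quad(r\le R).\tag{12}$$

## III. The least PC of distance-determined mixtures

The first theorem needs no smoothness, monotonicity or tail assumption.

**Theorem 1 (Lower bound for every profile).** For every profile $f$,

$$\ln\mathcal C_n(\mathcal P_\infty)\ge(1-o(1))\,\mathcal E_n.$$

See Appendix C for the proof.

To attain the bound, we suppress the high frequencies of a profile with exponential tails while keeping it positive.

**Example 1 (A profile of least complexity).** Let $f_*(r)=(\cosh r)^{-D}$ and $b_0=(D+1)/2$. For $\eta>0$, define

$$h_\eta(\lambda)=\exp\bigl(\cos(\eta b_0)-\cosh(\eta\lambda)\bigr),\qquad f^\circ=(h_\eta\hat f_*)^\vee.\tag{13}$$

**Theorem 2 (Sharpness of the lower bound).** If $\eta$ is small enough in terms of $D$, then $\frac12f_*\le f^\circ\le2f_*$, so a constant multiple of $f^\circ$ is a profile. For this profile and every $R>0$,

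$$\ln\mathcal C_n(\mathcal P_\infty)=(1+o(1))\,\mathcal E_n.$$

See Appendix D for the proof.

**Remark 1.** Since $a\sim2e^{-R}$ for large $R$, the factor $a^{1-D}$ in $\mathcal E_n$ is asymptotically proportional to $V(R)$. The volume of the ball, which adds a constant in (1), now multiplies the leading term.

## IV. Gaussian mixtures on hyperbolic space

In this section $f$ is the H-GD profile with a fixed $\sigma>0$.

### A. The parity of the dimension

**Proposition 1 (Spherical transform of the H-GD).** If $D$ is odd, $\hat f$ decreases faster than every exponential on every horizontal strip. If $D$ is even, then as $\lambda\to+\infty$,

$$\hat f(\lambda)\sim(-1)^{D/2}\,\frac{2\pi^{D/2+1}D!\,e^{\pi^2/2\sigma^2}}{(D/2)!\,\sigma^2\xi(\sigma)}\;\lambda^{-D-1}e^{-\pi\lambda}.\tag{14}$$

See Appendix B for the proof.

**Theorem 3 (PC of H-GD mixtures).**

1. If $D$ is odd, then $\ln\mathcal C_n(\mathcal P_\infty)=(2+o(1))\,\mathcal E_n$.
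2. If $D$ is even, there are $c,C>0$, depending only on $D$ and $R$, such that $cL^{D+1}\le\ln\mathcal C_n(\mathcal P_\infty)\le CL^{D+1}$ for all large $n$.

See Appendices C and D for the proof.

**Corollary 1 (Rm-NML code-length).** For odd $D$, the Rm-NML code-length of $\mathcal P_\infty$ is

$$-\ln\sup_{p\in\mathcal P_\infty}p(x^n)+\frac{1+o(1)}{2^D(D+1)!\,(\ln\coth\frac R2)^{D-1}}\cdot\frac{(\ln n)^{D+1}}{\ln\ln n}.$$

The leading term of the penalty does not depend on $\sigma$.

**Remark 2.** The following heuristic guides the proofs. A mixture has one coordinate for each harmonic $Y$ of degree $\ell$ and each radial order $m$. Relative to the sampling noise, this coordinate has size about $\sqrt n\,e^{-a\ell}\min\{1,\Lambda/m\}^{2m}$, where $\Lambda$ is the frequency at which $|\hat f|$ falls to $n^{-1/2}$. Example 1 has $\Lambda\approx\ln L$. The H-GD has $\Lambda\approx\sqrt L$ in odd dimensions and $\Lambda\approx L$ in even dimensions.

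### B. The range of validity of the parameter count

Define

$$N_n=\begin{cases}(\ln n)^D/\ln\ln n,&D\text{ odd},\\(\ln n)^D,&D\text{ even}.\end{cases}\tag{15}$$

**Theorem 4 (PC for every number of components).** There are $c,C>0$ and $n_0$ such that, for all $n\ge n_0$ and all $k\ge2$,

$$c\min\{k,N_n\}\ln n\le\ln\mathcal C_n(\mathcal P_k)\le C\min\{k,N_n\}\ln n.$$

See Appendices C and D for the proof.

The class $\mathcal P_k$ has $k(D+1)-1$ parameters. A charge of $\frac12\ln n$ per parameter therefore has the right order if and only if $k=O(N_n)$.

## V. Conclusion

We have found the least log PC of distance-determined mixtures on hyperbolic space, including its leading constant. The H-GD exceeds this minimum by a factor of two in odd dimensions and by a factor of order $\ln\ln n$ in even dimensions. The minimum itself exceeds the log PC of Euclidean Gaussian mixtures by an unbounded factor, however small the ball of centres is. Thus the agreement between the Euclidean and hyperbolic leading terms in [1] ends at a polylogarithmic number of centres.

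We have not determined the leading constant for the H-GD in even dimensions. The error terms also tend to zero very slowly, so the results are not numerical approximations for moderate $n$.

## Appendix A. Two general bounds on the PC

We often index coordinates by triples $\alpha=(\ell,Y,m)$ with $m\ge0$. Fix $a',\beta,c>0$. The number of triples with $a'\ell+\beta m\ln L\le cL$ is $\Theta(L^D/\ln L)$, and

$$\sum_\alpha(L-a'\ell-\beta m\ln L)_+=\Bigl(\frac2\beta+o(1)\Bigr)\Bigl(\frac a{a'}\Bigr)^{D-1}\mathcal E_n.\tag{16}$$

Indeed, for $a'\ell\le L$ the sum over $m$ is $(L-a'\ell)^2/(2\beta\ln L)+O(L)$. The sum over $\ell$, weighted by $\nu_\ell$, is then a Riemann sum for $\int_0^1t^{D-2}(1-t)^2dt=2(D-2)!/(D+1)!$.

**Lemma 1 (Lower bound from test functions).** Let $N\ge2$. Let $\chi_1,\dots,\chi_N$ be real functions with $\int\chi_\alpha^2p_\theta\,d\mathrm{vol}\le1$ for $\theta\in B_R$, and with continuous means $\bar\chi_\alpha(\theta)=\int\chi_\alpha p_\theta\,d\mathrm{vol}$. Suppose that numbers $s_\alpha>0$ satisfy

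$$\max_{\theta\in B_R}\Bigl|\sum_\alpha c_\alpha\bar\chi_\alpha(\theta)\Bigr|\ge\max_\alpha s_\alpha|c_\alpha|\qquad(c\in\mathbb R^N).\tag{17}$$

Then

$$\mathcal R_n(\mathcal P_N)\ge\Bigl(1-\frac1N\Bigr)\Bigl(\sum_\alpha(L+\ln s_\alpha)-L-N\ln(4N^2)\Bigr)-1.\tag{18}$$

*Proof.* Choose $\theta_1,\dots,\theta_N$ successively. As a function of $\theta_t$, the determinant $\det(\bar\chi_\alpha(\theta_j))_{\alpha,j\le t}$ is a linear combination of $\bar\chi_1,\dots,\bar\chi_t$. The coefficient of $\bar\chi_t$ is the preceding determinant. By (17), we can therefore make the final determinant at least $\prod s_\alpha$ in absolute value.

The vectors $\bar\chi(\theta_j)\in\mathbb R^N$ have length at most $\sqrt N$. Their convex hull thus has $(N-1)$-dimensional volume at least

$$\frac{\prod s_\alpha}{\sqrt N\,(N-1)!}\ge\frac{\prod s_\alpha}{N!}.$$

Take a maximal $\delta$-separated subset $S$ of this hull, with $\delta=2N/\sqrt n$. The balls of radius $\delta$ about $S$ cover the hull, so $|S|\ge(2\delta)^{1-N}\prod s_\alpha/N!$.

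Each point of $S$ is the mean of the vector $\chi$ under a member of $\mathcal P_N$. Under that member, the empirical mean of $\chi$ has mean squared error at most $N/n$. By Chebyshev's inequality, the nearest point of $S$ identifies the member with error probability at most $1/N$.

The minimax redundancy is at least the mutual information under the uniform prior on $S$. By Fano's inequality, this is at least $(1-1/N)\ln|S|-\ln2$, which gives (18). ∎

For the upper bounds, let $f$ be continuous and positive. Put $p_-=\min_{\theta\in B_R}p_\theta$ and $p_+=\max_{\theta\in B_R}p_\theta$. We use sets $E\subset\mathcal H^D$, possibly depending on $n$, such that

$$\int_{E^c}p_+\,d\mathrm{vol}\le1/n.\tag{19}$$

**Lemma 2 (Upper bound from an expansion).** Let $E$ satisfy (19). Suppose that, for $x\in E$ and $\theta\in B_R$,

$$\Bigl|p_\theta(x)-\sum_{\alpha=1}^NA_\alpha(x)b_\alpha(\theta)\Bigr|\le\frac{p_-(x)}n,\qquad|b_\alpha(\theta)|\le1,\qquad|A_\alpha(x)|\le S_\alpha p_-(x),$$

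where $S_\alpha>0$. Then $\ln\mathcal C_n(\mathcal P_\infty)\le\sum_\alpha\ln(1+2N\sqrt n\,S_\alpha)+8$.

*Proof.* Quantize each coordinate $\int b_\alpha\,d\Pi\in[-1,1]$ into intervals of length at most $1/(N\sqrt nS_\alpha)$. This covers $\mathcal P_\infty$ by at most $\prod(1+2N\sqrt nS_\alpha)$ cells. It suffices to show that each cell has PC at most $e^8$.

Fix a cell and a member $q$ of it. Put $y_\alpha=A_\alpha1_E/(qN\sqrt nS_\alpha)$, so that $|y_\alpha|\le1/(N\sqrt n)$. For every $p$ in the cell, the function $e_p=(p/q-1)1_E$ is uniformly within $2/n$ of a sum $\sum v_\alpha y_\alpha$ with $|v_\alpha|\le1$.

Let $\bar q$ equal $q$ on $E$ and $p_+$ elsewhere. Its mass lies in $[1,1+1/n]$, and $p\le\bar q\exp(e_p)$. Let $Q$ be $\bar q$ normalized. By (19), $\mathbb E_Qe_p\le1/n$. Therefore

$$\sum_{i=1}^ne_p(x_i)\le5+\sum_\alpha|W_\alpha|,\qquad W_\alpha=\sum_{i=1}^n\bigl(y_\alpha(x_i)-\mathbb E_Qy_\alpha\bigr).$$

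Hoeffding's lemma gives $\mathbb E_Qe^{N|W_\alpha|}\le2e^{1/2}$. By convexity, the PC of the cell is at most

$$e^6\,\mathbb E_Qe^{\sum|W_\alpha|}\le\frac{e^6}N\sum_\alpha\mathbb E_Qe^{N|W_\alpha|}\le e^8.\qquad∎$$

## Appendix B. The spherical transform of the H-GD

We prove Proposition 1 in the notation of (9). The profile $f$ is even and entire. Hence $F(\cosh s)=f(s)$, for $|\operatorname{Im}s|<\pi$, defines a holomorphic function on $\mathcal D$. In this strip,

$$|f(s)|\le Ce^{-(\operatorname{Re}s)^2/2\sigma^2},\qquad\sinh|\operatorname{Re}s|\le|\cosh s|\le\cosh\operatorname{Re}s.\tag{20}$$

In particular, $F$ decreases faster than every power of $|\zeta|$.

### A. Odd dimensions

Here $\rho$ is a positive integer. For $s\ge0$,

$$g(s)=c_D\int_s^{s+\infty}f(r)(\cosh r-\cosh s)^{\rho-1}\sinh r\,dr.$$

Integration along the horizontal ray extends this to an entire function of $s$. The extension is even because the integrand is odd in $r$. Bounding the integrand in absolute value for $\operatorname{Re}s\ge0$, and then using evenness, gives

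$$|g(s)|\le C\exp\Bigl(\frac{(\operatorname{Im}s)^2-(\operatorname{Re}s)^2}{2\sigma^2}+\rho|\operatorname{Re}s|\Bigr)\qquad(s\in\mathbb C).\tag{21}$$

The Fourier integral in (9) may thus be moved to any horizontal line. This proves the first assertion.

### B. Even dimensions

The functions $F$ and $G$ are holomorphic on $\mathcal D$ and continuous up to each side of the slit. The formula

$$\operatorname{arcosh}\zeta=\ln\zeta+\ln\bigl(1+\sqrt{1-\zeta^{-2}}\bigr)$$

continues $F$ across the slit to the region $|\zeta|>2$, $|\arg\zeta|<3\pi/2$, with the same rapid decay. The identity

$$G(\zeta)=c_D\,\zeta^\rho\int_0^\infty F((1+u)\zeta)\,u^{\rho-1}du,$$

valid for $\zeta>0$, does the same for $G$.

It follows that $g$ is holomorphic on $|\operatorname{Im}s|<\pi$ and continuous on the closed strip. By Cauchy's estimates, $g$ and all its derivatives decay exponentially there as $|\operatorname{Re}s|\to\infty$. Moving the Fourier integral to the two boundary lines gives

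$$2\sinh(\pi\lambda)\hat f(\lambda)=\int_{\mathbb R}\bigl(g(s+i\pi)-g(s-i\pi)\bigr)e^{i\lambda s}ds.$$

The difference in the integrand is odd in $s$. For $s>0$ we have $g(s\pm i\pi)=G(-\cosh s\pm i0)$. The jump of $F$ at $-\cosh r$ is

$$f(r+i\pi)-f(r-i\pi)=-2i\,e^{\pi^2/2\sigma^2}f(r)\sin(\pi r/\sigma^2).$$

Inserting this jump into the definition of $G$ yields

$$\sinh(\pi\lambda)\hat f(\lambda)=2c_De^{\pi^2/2\sigma^2}\int_0^\infty J(s)\sin(\lambda s)\,ds,\tag{22}$$

where

$$J(s)=\int_0^sf(r)\sin(\pi r/\sigma^2)(\cosh s-\cosh r)^{\rho-1}\sinh r\,dr.$$

Substitute $r=sv$. The difference $\cosh s-\cosh sv$ equals $s^2(1-v^2)/2$ times a smooth positive function whose value at $s=0$ is $1$. Hence $J$ is smooth on $[0,\infty)$, and as $s\to0$,

$$\frac{J(s)}{s^D}\to J_0:=\frac{2^{1-\rho}\pi}{\sigma^2\xi(\sigma)}\int_0^1v^2(1-v^2)^{\rho-1}dv=\frac{\pi^{D/2+1}}{2c_D\,(D/2)!\,\sigma^2\xi(\sigma)}.$$

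Since $J$ is a constant multiple of $g(s+i\pi)-g(s-i\pi)$, it decays exponentially with all its derivatives. As $D$ is even, $D+1$ integrations by parts and the Riemann–Lebesgue lemma give

$$\int_0^\infty J(s)\sin(\lambda s)\,ds=\bigl((-1)^{D/2}D!\,J_0+o(1)\bigr)\lambda^{-D-1}.$$

Together with (22), this proves (14). ∎

## Appendix C. Lower bounds

### A. Construction of test functions

The next lemma shows that eigenfunctions with distinct eigenvalues remain quantitatively independent on $B_R$, even at high angular degree. It supplies all our lower bounds.

**Lemma 3.** Fix $R_1\in(0,R)$ and put $a_1=\ln\coth(R_1/2)$. There is $K=K(D,R,R_1)$ with the following property.

Let $M\ge1$ and $Z>0$. Let $z_0,\dots,z_{M-1}\in[-M^2,M^2]$ be an arithmetic progression with step $Z/M$, and put $\lambda_j=\sqrt{z_j}$. Suppose that each $\hat f(\lambda_j)$ is finite and nonzero, and that for some $A>0$,

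$$\int\psi_{\lambda_j,\ell}(r_x)^2p_\theta(x)\,d\mathrm{vol}(x)\le A^2\hat f(\lambda_j)^2\qquad\text{for all }j,\ \ell\text{ and }\theta\in B_R.$$

Then, for every finite set of triples $\alpha=(\ell,Y,m)$ with $m<M$, there are test functions as in Lemma 1 with

$$s_\alpha=\frac{e^{-a_1\ell}}{A\sqrt{\nu_\ell}}\Bigl(\frac Z{M^2}\Bigr)^m\Bigl(2+\frac\ell M\Bigr)^{-KM}.\tag{23}$$

*Proof.* Write $[z_0,\dots,z_m]$ for the divided difference in the variable $z$. Define

$$\tilde\chi_\alpha(x)=M^{2m}Y(\omega_x)\,[z_0,\dots,z_m]\frac{\psi_{\sqrt z,\ell}(r_x)}{\hat f(\sqrt z)},\qquad U_{\ell,m}(w)=M^{2m}[z_0,\dots,z_m]\Phi_\ell(z,w).$$

The weights of the divided difference have absolute sum $(2M/Z)^m/m!\le e^{2M}Z^{-m}$. So $\tilde\chi_\alpha$ has $L^2(p_\theta)$ norm at most $A\sqrt{\nu_\ell}\,e^{2M}(M^2/Z)^m$. Let $\chi_\alpha$ be $\tilde\chi_\alpha$ divided by this number.

By (H1), the mean of $\tilde\chi_\alpha$ is

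$$\tanh^\ell\tfrac{r_\theta}2\;\cosh^{2-D}\tfrac{r_\theta}2\;U_{\ell,m}\bigl(\sinh^2\tfrac{r_\theta}2\bigr)\,Y(\omega_\theta).$$

The maximum modulus of a function on a sphere bounds each of its coefficients in the basis $\{Y\}$. Apply this on the spheres with radii in $[R_1,R]$, and put $I=[\sinh^2\frac{R_1}2,\sinh^2\frac R2]$. After enlarging $K$, condition (17) then follows from the claim

$$U=\sum_{m<M}c_mU_{\ell,m},\quad\max_m|c_m|=1\quad\Longrightarrow\quad\max_I|U|\ge(2+\ell/M)^{-KM}.\tag{24}$$

We prove (24) in three steps.

*Step 1: an upper bound on a complex domain.* Let $\Omega$ be the open $\frac12$-neighbourhood of $[0,\sinh^2\frac R2]$ in $\mathbb C$. It is convex, contains $0$, and has compact closure in $\mathcal D$. By (8), there is $K_1=K_1(R)$ such that $|\Phi_\ell(z,w)|\le e^{K_1M}$ for all $\ell$, $w\in\Omega$ and $|z|\le4M^2$.

Cauchy's formula for divided differences on the circle $|z|=4M^2$ gives $|U_{\ell,m}|\le\frac43\,3^{-m}e^{K_1M}$. Hence $\sup_\Omega|U|\le2e^{K_1M}$.

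*Step 2: a lower bound near zero.* Write $U(w)=\sum_jU_jw^j$ near $0$, and put $U^*=\max_{j<M}|U_j|$. Consider the linear functional

$$\mathcal L=\sum_{m<M}c_mM^{2m}[z_0,\dots,z_m].$$

With $y=1+(\ell+D/2)/M$, the series (4) gives

$$|\mathcal LP_j|=(\ell+D/2)_j\,j!\,|U_j|\le(M^2y)^jU^*\qquad(j<M).$$

The Newton polynomials $Q_m(z)=\prod_{t<m}(z-z_t)$ satisfy $\mathcal LQ_m=c_mM^{2m}$. Expand them as $Q_m=\sum_{j\le m}b_{mj}P_j$. For $j,m<M$ we have

$$(z-z_m)P_j=P_{j+1}-\bigl(z_m+(j+\tfrac12)^2\bigr)P_j,\qquad\bigl|z_m+(j+\tfrac12)^2\bigr|\le2M^2.$$

Induction on $m$ gives $|b_{mj}|\le\binom mj(2M^2)^{m-j}$. Therefore $|c_m|\le(2+y)^mU^*$, and so $U^*\ge(2+y)^{-M}$. By Cauchy's estimate,

$$\max_{|w|\le1/4}|U|\ge\bigl(4(2+y)\bigr)^{-M}.$$

*Step 3: transfer to $I$.* Apply the two-constants theorem [20, Sec. 4.3] in $\Omega\setminus I$. It gives $\vartheta\in(0,1)$, depending only on $\Omega$ and $I$, such that every bounded holomorphic $U$ on $\Omega$ satisfies

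$$\max_{|w|\le1/4}|U|\le\bigl(\max_I|U|\bigr)^\vartheta\bigl(\sup_\Omega|U|\bigr)^{1-\vartheta}.$$

Steps 1 and 2 now give (24). ∎

### B. Proof of Theorem 1

Take $M=\lceil L/\ln L\rceil$, $Z=\frac14$ and $z_j=-Z(1-j/M)$. By (11), Lemma 3 applies with $A=1/\hat f(0)$.

For $\ell\le L/a_1$ we have

$$M\ln(2+\ell/M)=O(L\ln\ln L/\ln L)=o(L).$$

Also $Z/M^2\ge L^{-2}$ for large $n$. Thus (23) gives, with $\beta=2$,

$$\ln s_\alpha\ge-a_1\ell-\beta m\ln L-o(L),\tag{25}$$

uniformly for $\ell\le L/a_1$ and $m<M$.

Use all triples with $a_1\ell+\beta m\ln L<L$. Their number $N$ is $\Theta(L^D/\ln L)$, so errors of size $N\cdot o(L)$ are $o(\mathcal E_n)$. Lemma 1 and (16) yield

$$\mathcal R_n(\mathcal P_\infty)\ge\bigl(2/\beta-o(1)\bigr)(a/a_1)^{D-1}\mathcal E_n.$$

Letting $R_1\uparrow R$ completes the proof. ∎

### C. Lower bounds in Theorems 3 and 4

*Odd $D$.* Repeat the preceding argument with $Z=L/\ln L$. For $\tau^2\le Z$ and $\theta\in B_R$, the Gaussian tail and (11) give

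$$\int\psi_{i\tau,\ell}(r_x)^2p_\theta(x)\,d\mathrm{vol}(x)\le\int e^{2\tau(R+d(x,\theta))}p_\theta(x)\,d\mathrm{vol}(x)\le e^{C(1+Z)}.$$

So we may take $A=e^{o(L)}$. Now $Z/M^2\ge1/L$ for large $n$, and (25) holds with $\beta=1$. We obtain $\mathcal R_n(\mathcal P_\infty)\ge(2-o(1))\mathcal E_n$.

*Even $D$.* Take $R_1=R/2$ and $M=\lfloor\delta L\rfloor$, with $\delta>0$ chosen below. Take $Z=M^2/2$ and $z_j=M(M+j)/2$. The numbers $\lambda_j$ are now real and lie in $[M/\sqrt2,M]$. By (11) and (14), we may take $A=e^{4M}$ for large $n$.

For $\ell\le M$ and $m<M$, (23) gives $s_\alpha\ge e^{-K'M}$ with $K'=K'(D,R)$. Choose $\delta=1/(4K')$. We then have $\Theta(L^D)$ triples with $s_\alpha\ge e^{-L/4}$, and Lemma 1 gives $\mathcal R_n(\mathcal P_\infty)\ge cL^{D+1}$.

*Finitely many components.* For both parities we have found $\Theta(N_n)$ triples with $s_\alpha\ge e^{-L/4}$. For odd $D$, take those with $a_1\ell+m\ln L\le L/8$. Let $N$ be the smaller of $k$ and their number, and apply Lemma 1 to $N$ of them. Since $N\ge2$ and $\ln N=o(L)$,

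$$\mathcal R_n(\mathcal P_k)\ge\tfrac12\bigl(\tfrac14NL-N\ln(4N^2)\bigr)-1\ge NL/10$$

for large $n$, uniformly in $k$. ∎

## Appendix D. Upper bounds

### A. A criterion for the leading constant

Suppose that $f=(\hat f)^\vee$ is a positive profile with $\hat f(\lambda)=O(e^{-(R+1)\lambda})$ as $\lambda\to+\infty$. Put $F_m(\cosh r)=(\lambda^{2m}\hat f)^\vee(r)$ and

$$\Psi_{\ell,m}(r)=\int_0^\infty\lambda^{2m}\hat f(\lambda)\gamma_\ell(\lambda)\psi_{\lambda,\ell}(r)\,d\mu(\lambda)=\frac{(-\sinh r)^\ell}{(D/2)_\ell}F_m^{(\ell)}(\cosh r).\tag{26}$$

The second equality follows from (7).

**Lemma 4.** Let $\beta>0$ and let $E$ satisfy (19). Suppose that, for every small fixed $\varepsilon>0$,

$$\frac{R^{2m}}{(2m)!}|\Psi_{\ell,m}(r_x)|\le p_-(x)\exp\bigl(\varepsilon\ell-(\beta-\varepsilon)m\ln L+o(L)\bigr),\tag{27}$$

uniformly in $\ell,m\ge0$ and $x\in E$. Then $\ln\mathcal C_n(\mathcal P_\infty)\le(2/\beta+o(1))\mathcal E_n$.

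*Proof.* Compute the spherical harmonic coefficients of $\omega_\theta\mapsto p_\theta(x)$ from the inversion formula and (6), and then insert (12). The decay of $\hat f$ justifies termwise integration in $\lambda$. We obtain

$$p_\theta(x)=\sum_{\alpha=(\ell,Y,m)}\Psi_{\ell,m}(r_x)Y(\omega_x)\cdot u_{\ell,m}(r_\theta)Y(\omega_\theta).$$

By (12) and (27), each term has the form $A_\alpha b_\alpha$ required in Lemma 2, with

$$S_\alpha=e^{-t_\alpha+o(L)},\qquad t_\alpha=(a-2\varepsilon)\ell+(\beta-\varepsilon)m\ln L.$$

In particular, the series converges uniformly in $\theta$, so the identity holds pointwise.

Keep the $N=O(L^D/\ln L)$ terms with $t_\alpha\le6L$. The sum of the remaining $S_\alpha$ is at most $e^{-3L+o(L)}\sum_\alpha e^{-t_\alpha/2}$, which is below $1/n$ for large $n$. Lemma 2 gives

$$\ln\mathcal C_n(\mathcal P_\infty)\le\sum_\alpha(L-t_\alpha)_++N\cdot o(L).$$

Apply (16) and let $\varepsilon\downarrow0$. ∎

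### B. Proof of Theorem 2

*Positivity.* By (9), the Abel transform of $f_*$ is a constant multiple of $(\cosh s)^{-b_0}$. Hence $\hat f_*(\lambda)$ is a constant multiple of

$$\Gamma\Bigl(\frac{b_0+i\lambda}2\Bigr)\Gamma\Bigl(\frac{b_0-i\lambda}2\Bigr).$$

On the strip $|\operatorname{Im}\lambda|\le b_0+1$ this function decays exponentially, and its only singularities are simple poles at $\pm ib_0$.

For $\eta\le1/(D+\rho+2)$ we have

$$|h_\eta(\lambda)|\le\exp\bigl(1-\tfrac12\cosh(\eta\operatorname{Re}\lambda)\bigr)\qquad(|\operatorname{Im}\lambda|\le D+\rho+2).\tag{28}$$

Also $h_\eta(\pm ib_0)=1$, and $h_\eta\to1$ locally uniformly as $\eta\to0$. Thus $(h_\eta-1)\hat f_*$ is holomorphic on $|\operatorname{Im}\lambda|\le b_0+1$. It tends to zero there uniformly, even after multiplication by any fixed power of $1+|\lambda|$.

Since $\rho+b_0=D$, (10) gives $\sup_re^{Dr}|f^\circ(r)-f_*(r)|\to0$ as $\eta\to0$. Fix $\eta$ so that $\frac12f_*\le f^\circ\le2f_*$, and let $f=c_0f^\circ$ be the normalized profile. Then $p_-(x)\ge cf_*(r_x)$ for all $x$.

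*Coefficients.* We verify (27) with $E=\mathcal H^D$ and $\beta=2$. Put $\kappa_m=(\lambda^{2m}h_\eta)^\vee$. By (28) and by (10) with $b=D+\rho+1$, for $0<\varepsilon<1$,

$$e^{2Dr}|\kappa_m(r)|\le C\sup_{\lambda\ge0}(C+\lambda)^{2m+C}e^{-\frac12\cosh\eta\lambda}\le C_\varepsilon\sup_{y>0}y^{2m}e^{-y^{2/\varepsilon}}\le C_\varepsilon m^{\varepsilon m},$$

with the convention $0^0=1$. By (7) and the inversion formula for $f_*$,

$$\Psi_\ell^*(r):=\int_0^\infty\hat f_*(\lambda)\gamma_\ell(\lambda)\psi_{\lambda,\ell}(r)\,d\mu(\lambda)=\frac{(D)_\ell}{(D/2)_\ell}\tanh^\ell r\;f_*(r).$$

By (H1) and Fubini's theorem,

$$\Psi_{\ell,m}(r_x)Y(\omega_x)=c_0\int\kappa_m(d(x,y))\,\Psi_\ell^*(r_y)Y(\omega_y)\,d\mathrm{vol}(y).$$

Choose $\omega_x$ to maximize $|Y|$, and use $f_*(r_y)\le e^{Dd(x,y)}f_*(r_x)$. Since $e^{-Dr}$ is integrable on $\mathcal H^D$, we obtain

$$|\Psi_{\ell,m}(r)|\le C_\varepsilon(1+\ell)^{D/2}m^{\varepsilon m}f_*(r).$$

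Finally, for $m\ge1$,

$$L^{(2-2\varepsilon)m}\,\frac{R^{2m}m^{\varepsilon m}}{(2m)!}\le\Bigl(\frac{CL^{2-2\varepsilon}}{m^{2-\varepsilon}}\Bigr)^m\le\exp\bigl(O(L^{(2-2\varepsilon)/(2-\varepsilon)})\bigr)=e^{o(L)}.$$

This proves (27) with $2\varepsilon$ in place of $\varepsilon$. Lemma 4 and Theorem 1 complete the proof. ∎

### C. Upper bounds in Theorem 3

For the H-GD, (19) holds with $E=B_T$ and $T=C\sqrt L$, for a suitable $C$. On this ball,

$$p_-(x)\ge f(r_x+R)\ge\exp\bigl(-r_x^2/2\sigma^2-O(T)\bigr).\tag{29}$$

We also use a consequence of (20). If $r\ge0$, $\zeta\in\mathcal D$, and $|\zeta|/\cosh r$ lies between two fixed positive constants, then $\zeta=\cosh s$ for some $s$ with $|s-r|=O(1)$.

*Odd $D$.* By Proposition 1, Lemma 4 is available. By (H4) and (H5), the Abel transform of $F_m(\cosh r)$ is

$$G_m(\cosh s)=(-1)^mg^{(2m)}(s).$$

The right side is even and entire, so $G_m$ is holomorphic on $\mathcal D$. Since $\rho$ is an integer, differentiating the last formula of (9) gives $F_m=(-2\pi)^{-\rho}G_m^{(\rho)}$.

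Apply Cauchy's estimate to $G_m^{(\ell+\rho)}$ on the disc $|\zeta-\cosh r|\le e^{-\varepsilon/2}\cosh r$. The ratio $(\ell+\rho)!/(D/2)_\ell$ grows polynomially in $\ell$. Hence (26) gives

$$|\Psi_{\ell,m}(r)|\le C_\varepsilon e^{\varepsilon\ell}\max_{|s-r|\le C_\varepsilon}|g^{(2m)}(s)|.$$

Now apply Cauchy's estimate to $g$ on discs of radius $\varrho=RL^{(1-\varepsilon)/2}$. For $r\le T$ and $|s-r|\le C_\varepsilon$, (21) yields

$$\frac{R^{2m}}{(2m)!}|g^{(2m)}(s)|\le L^{-(1-\varepsilon)m}\exp\bigl(-r^2/2\sigma^2+O(\varrho^2+\varrho T)\bigr).$$

The error term is $O(L^{1-\varepsilon/2})=o(L)$. With (29), this is (27) for $\beta=1$. Therefore $\ln\mathcal C_n(\mathcal P_\infty)\le(2+o(1))\mathcal E_n$.

*Even $D$.* Put

$$v=\frac{\cosh d(x,\theta)}{\cosh r_x}=\cosh r_\theta-\tanh r_x\,\sinh r_\theta\,\langle\omega_x,\omega_\theta\rangle.$$

For $\theta\in B_R$ we have $|v-\cosh R|\le\sinh R$. The function $v\mapsto F(v\cosh r_x)$ is holomorphic on the larger disc $|v-\cosh R|\le\sqrt{\sinh R\cosh R}$. By (20) and (29), it is bounded there by $p_-(x)e^{O(T)}$ for $x\in B_T$.

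Its Taylor polynomial of degree $\lceil K_0L\rceil$ about $\cosh R$ therefore approximates $p_\theta(x)$ within $p_-(x)/n$, for a suitable $K_0=K_0(R)$ and all large $n$. As a function of $\theta$, this is a polynomial of degree at most $\lceil K_0L\rceil$ in the $D+1$ Lorentz coordinates $(\cosh r_\theta,\ \omega_\theta\sinh r_\theta)$. These coordinates satisfy a quadratic relation, so such polynomials span a space of dimension $N=O(L^D)$ on $B_R$.

Choose nodes $\theta_1,\dots,\theta_N\in B_R$ that maximize the absolute interpolation determinant for this space. By Cramer's rule, the corresponding Lagrange basis satisfies $|b_\alpha|\le1$ on $B_R$. The coefficient $A_\alpha(x)$ is the value of the Taylor polynomial at $\theta_\alpha$, so we may take $S_\alpha=e^{O(T)}$. Lemma 2 gives

$$\ln\mathcal C_n(\mathcal P_\infty)\le N(L+o(L))\le CL^{D+1}.\qquad∎$$

**Remark 3.** In $\mathbb R^D$, the Gaussian density is $p_o(x)e^{-|\theta|^2/2\sigma^2}e^{\langle x,\theta\rangle/\sigma^2}$. For $|x|\le T$, truncating the last factor at degree $O(L/\ln L)$ gives the required accuracy. The same interpolation argument then has $N=O((L/\ln L)^D)$. This is the standard moment bound quoted in the first row of the table.

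### D. Upper bound in Theorem 4

Since $\mathcal P_k\subset\mathcal P_\infty$, Theorem 3 gives the bound $CN_n\ln n$. It remains to prove the bound $Ck\ln n$ for $k\le n$.

Round each centre to an $n^{-2}$-net of $B_R$, and round each weight up to a multiple of $n^{-2}$. For $x\in B_T$, the function $\ln p_\theta(x)$ is $O(T)$-Lipschitz in $\theta\in B_R$. For large $n$, every $p\in\mathcal P_k$ is therefore at most $1+1/n$ times its rounded version on $B_T$. Outside $B_T$ it is at most $p_+$.

There are at most $(Cn^{2D+2})^k$ such majorants, and each has mass at most $1+4/n$. Hence $\mathcal C_n(\mathcal P_k)\le e^4(Cn^{2D+2})^k$. ∎
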